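# A short proof of the strong consistency of the regeneration and ratio estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a regenerative sequence, that is, one made of iid excursions of finite length, and let $\check\pi$ be its occupation measure, which may be infinite. Athreya and Roy showed that the time sums of a $\check\pi$-integrable function $f$, divided by the number of regenerations, converge almost surely to $\int f\,d\check\pi$, and they deduced a ratio limit theorem. The usual proof has two stages: the strong law of large numbers for the excursion sums, and a separate argument for the unfinished excursion. We give a one-stage proof under the same hypotheses. It applies a recursion of Garsia's type to the maximum of the time sums over all times in the first $k$ excursions. The only convergence theorem used is the monotone convergence theorem. In particular, the strong law of large numbers is obtained as a special case and is not assumed.

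**AMS 2000 subject classifications:** Primary 60F15; secondary 60K05, 65C05.

**Keywords and phrases:** Improper target distribution, ratio limit theorem, regenerative sequence, running maximum, strong law of large numbers.

## 1. Introduction

Let $\pi$ be a measure on a space $S$, possibly of infinite total mass, and suppose that $\lambda=\int_S f\,d\pi$ is to be estimated for a $\pi$-integrable function $f$. Athreya and Roy [1] proposed to simulate a regenerative sequence $\{X_n\}_{n\ge0}$ with occupation measure $\pi$, and to divide $\sum_{j=0}^n f(X_j)$ by the number $N_n$ of regenerations up to time $n$. Their main theorem [1, Theorem 1] says that this estimator is strongly consistent, and that so is the ratio of two such estimators when the limit of the denominator is not zero. No moment condition is placed on the lengths of the excursions.

The proof in [1] follows a classical plan, familiar from the theory of Markov chains [see e.g. 2, 11]. One first takes $f\ge0$, traps the time sum between two sums over complete excursions, and applies Kolmogorov's strong law of large numbers (SLLN) to both. This looks brief because the difficulty lies in the SLLN, which is itself a special case of the theorem (Example 1). A complete proof on this plan consists of a proof of the SLLN followed by the reduction to it. Short proofs of the SLLN have been given by Steele [14], Curien [3], Fitzsimmons [6] and, most recently, Diskin and Kireeva [5]. They shorten the first stage and leave the second in place.

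In this paper we show that the second stage can be dropped at no cost to the first. We use the recursion for maxima introduced by Garsia [7], in the form in which Katok and Hasselblatt [10] use it to prove Birkhoff's theorem. That method is not ours. Our contribution is the observation that it proves the regenerative theorem directly, provided the maximum is taken over *all* times in the first $k$ excursions. The behavior of the sums inside an excursion then enters through a single term, and this term disappears as $k\to\infty$.

The results are stated in Section 2. Section 3 compares the argument with earlier ones, and Section 4 has some concluding remarks. The proofs, which cite no outside result beyond elementary integration theory, are in Appendix A.

## 2. Convergence results for regenerative sequences

We use the setting and notation of [1].

**Definition 1.** A sequence $\{X_n\}_{n\ge0}$ of random variables with values in a measurable space $(S,\mathcal S)$ is *regenerative* if there are finite, integer valued random times $0=T_0<T_1<T_2<\cdots$ for which the *excursions*

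$$\eta_k=\big(T_{k+1}-T_k;\ X_{T_k},\dots,X_{T_{k+1}-1}\big),\qquad k\ge0,$$

are iid. We put $N_n=k$ when $T_k\le n<T_{k+1}$. The *occupation measure* is

$$\check\pi(B)=E\sum_{j=0}^{T_1-1}I_B(X_j),\qquad B\in\mathcal S .$$

Since every $T_k$ is finite, $N_n\to\infty$. By linearity and monotone convergence, the definition of $\check\pi$ extends to

$$E\sum_{j=0}^{T_1-1}h(X_j)=\int_S h\,d\check\pi \tag{2.1}$$

for every measurable $h$ that is nonnegative or $\check\pi$-integrable.

**Example 1.** An iid sequence is regenerative with $T_k=k$. Here $N_n=n$ and $\check\pi$ is the law of $X_0$, so part (i) of Theorem 1 below is the SLLN.

**Example 2.** A Markov chain on a countable space, started at a recurrent state, is regenerative with the successive visits to that state as the times $T_k$. If the state is null recurrent, then $\check\pi(S)=ET_1=\infty$.

The following is Theorem 1 of [1], with its hypotheses unchanged.

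**Theorem 1.** *Let $\{X_n\}_{n\ge0}$ be regenerative with occupation measure $\check\pi$, finite or infinite. Let $f,g:S\to\mathbb R$ be measurable and $\check\pi$-integrable. Then, as $n\to\infty$,*

*(i) (regeneration estimator)*

$$\hat\lambda_n:=\frac{\sum_{j=0}^n f(X_j)}{N_n}\xrightarrow{\text{a.s.}}\int_S f\,d\check\pi ;$$

*(ii) (ratio estimator) if $\int_S g\,d\check\pi\neq0$,*

$$\hat R_n:=\frac{\sum_{j=0}^n f(X_j)}{\sum_{j=0}^n g(X_j)}\xrightarrow{\text{a.s.}}\frac{\int_S f\,d\check\pi}{\int_S g\,d\check\pi}.$$

The proof is in Appendix A.

**Remark 1.** As noted in [1], the theorem extends to delayed sequences. These are sequences for which only $\eta_1,\eta_2,\dots$ are required to be iid, with $\check\pi$ computed from $\eta_1$. To see this, apply Theorem 1 to $\{X_{T_1+n}\}_{n\ge0}$. Restoring the first excursion adds a fixed finite random variable to each time sum and adds one to the number of regenerations. Neither change affects the limits.

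The failure of the ordinary time average for an improper target [1, Theorem 3] also follows without an appeal to the SLLN.

**Theorem 2.** *Let $\{X_n\}_{n\ge0}$ be regenerative with $\check\pi(S)=\infty$, and let $f$ be $\check\pi$-integrable. Then $n^{-1}\sum_{j=1}^n f(X_j)\to0$ almost surely.*

This too is proved in Appendix A.

## 3. Comparison with earlier proofs

### 3.1. Proofs through the strong law

Let $\zeta_r$ be the sum of $f(X_j)$ over the excursion $\eta_r$. For $f\ge0$, the proof in [1] rests on

$$\frac1{N_n}\sum_{r=0}^{N_n-1}\zeta_r\ \le\ \hat\lambda_n\ \le\ \frac1{N_n}\sum_{r=0}^{N_n}\zeta_r . \tag{3.1}$$

It needs the SLLN for $\{\zeta_r\}$, the bounds (3.1), passage to the random index $N_n$, and separate treatment of $f^+$ and $f^-$. A variant, used for processes with regenerative increments by Serfozo [13, Theorem 2.54] and Janson [8, Theorem 4.1], replaces (3.1) by a Borel–Cantelli estimate for the unfinished excursion.

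Either reduction must be preceded by a proof of the SLLN. Among the short ones, Curien [3] uses truncation, time reversal and optional sampling. Fitzsimmons [6] uses a recursion for minima and the zero-one law. Diskin and Kireeva [5] use a decomposition at the last exceedance together with exchangeability.

The proof in Appendix A has one recursion, one inequality between expectations and one monotone limit. It needs no sandwich, remainder estimate, truncation or zero-one law, and it treats signed $f$ directly. Restricting it to Example 1 would not remove any of its steps. Thus the whole of Theorem 1 takes only the work of a short proof of the SLLN. For a reader who takes the SLLN for granted, (3.1) and our argument are of similar length. The gain is that ours has no such theorem behind it.

### 3.2. Sources of the method

The first-step recursion for maxima goes back to Garsia [7]. It is used by Neveu [12] and explained by Steele [14]. It also drives the proof in [6], where a similar argument is attributed, through R. Douc, to B. Delyon. Integrating the recursion over the invariant event on which the maxima diverge is the device of [10, Theorem 4.1.2]. When every excursion has length one, our proof is essentially that proof applied to an iid sequence. The use of independence in place of a zero-one law also appears in [5].

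The form of the recursion (A.1) is known as well. It is the finite-horizon version of the fixed point equation for the supremum of a perturbed random walk, and suprema of processes with regenerative increments are known to be of this type [see e.g. 4]. We have not seen it used to prove Theorem 1.

A different route to ratio limits is Hopf's ergodic theorem, for which Kamae and Keane [9] gave a simple proof. To apply it here one must also construct an invariant measure on path space and identify the limit.

## 4. Concluding remarks

We have proved Theorems 1 and 3 of [1] directly from the definition of a regenerative sequence. The distributional limits for $T_n$ and $N_n$ in [1], and the construction of regeneration times for Harris chains, are separate matters that we have not treated.

The proof uses somewhat less than the integrability of $f$. Suppose only that

$$E\max_{0\le n<T_1}\Big|\sum_{j=0}^n f(X_j)\Big|<\infty .$$

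Then the variables $\xi$ and $M_1$ of Appendix A are integrable, and by induction from (A.1) so is every $M_k$. The same proof therefore gives $\hat\lambda_n\to E\sum_{j<T_1}f(X_j)$ almost surely. This is the condition that appears in [8, 13], where the excursions have finite mean length.

## Appendix A: Proof of results

A prime marks a quantity computed after deleting the first excursion, that is, from $X'_n=X_{T_1+n}$ and $T'_k=T_{k+1}-T_1$. The primed sequence has excursions $\eta_1,\eta_2,\dots$. It therefore has the same law as the original sequence, regeneration times included, and it is independent of $\eta_0$.

*Proof of Theorem 1.* Let $\lambda=\int_S f\,d\check\pi$, fix $c>\lambda$, and put

$$Z_n=\sum_{j=0}^n f(X_j)-cN_n,\qquad M_k=\max_{0\le n<T_k}Z_n\quad(k\ge1),$$

$$\xi=\sum_{j=0}^{T_1-1}f(X_j)-c,\qquad A=\Big\{\sup_n Z_n=\infty\Big\}.$$

By (2.1), $E\xi=\lambda-c<0$. Also by (2.1), $M_k$ is integrable, because $|M_k|\le\sum_{j<T_k}|f(X_j)|+k|c|$.

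Since $Z_{T_1+n}=\xi+Z'_n$ for all $n\ge0$, we have $A=A'$ and

$$M_{k+1}=\max\,(M_1,\ \xi+M'_k). \tag{A.1}$$

Now $M_{k+1}\ge M_k$, and $M_kI_A$ has the same law as $M'_kI_{A'}$. Hence

$$0\le E\big[(M_{k+1}-M_k)I_A\big]=E\big[(M_{k+1}-M'_k)I_{A'}\big]=E\big[\max(M_1-M'_k,\ \xi)\,I_{A'}\big].$$

On $A'$ we have $M'_k\uparrow\infty$, so the last integrand decreases to $\xi I_{A'}$ as $k\to\infty$. By monotone convergence and the independence of $\xi$ and $A'$,

$$0\le E[\xi I_{A'}]=(\lambda-c)\,P(A).$$

Therefore $P(A)=0$, that is, $\{Z_n\}$ is almost surely bounded above.

As $\hat\lambda_n=c+Z_n/N_n$ and $N_n\to\infty$, it follows that $\limsup_n\hat\lambda_n\le c$ almost surely. Letting $c\downarrow\lambda$ along a sequence gives $\limsup_n\hat\lambda_n\le\lambda$ almost surely. The same statement for $-f$ completes the proof of (i). For (ii), divide (i) for $f$ by (i) for $g$. $\square$

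*Proof of Theorem 2.* The sequence $W_n=n-T_{N_n}$ is regenerative with the same times $T_k$. For each integer $m\ge1$, apply Theorem 1(i) to this sequence and the indicator of $\{0,\dots,m-1\}$. This gives

$$\frac{n+1}{N_n}\ \ge\ \frac1{N_n}\sum_{j=0}^n I(W_j<m)\xrightarrow{\text{a.s.}}E\min(T_1,m).$$

As $m\to\infty$, the right side increases to $ET_1=\check\pi(S)=\infty$. So $N_n/n\to0$ almost surely, and by Theorem 1(i),

$$\frac1n\sum_{j=1}^n f(X_j)=\frac{N_n}{n}\,\hat\lambda_n-\frac{f(X_0)}{n}\xrightarrow{\text{a.s.}}0. \qquad\square$$
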